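# Residual-Based Conditional Independence Tests for Categorical and Ordinal Data Are Calibrated up to Dimension $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ankan and Textor test conditional independence (CI) by multiplying the residuals of two logistic regressions and referring a Hotelling statistic to a chi-square law. Their proof fixes the numbers of regressors and levels. The general theory of such tests allows $m=o(\sqrt n)$ regressors in a sample of size $n$. We show that the unmodified test is calibrated, with the local power of its oracle version, for $m=o(n^{3/4})$ in balanced designs. For general designs we give a condition on the leverages alone. Ordinal variables may have any number of levels, however rare, and may be continuous. The exponent $3/4$ is sharp: we derive the noncentral limit at the threshold and exhibit failure with binary conditioning variables. We also weaken the accuracy required when one regression is replaced by a black-box learner.

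## 1 Introduction

A p-value is useful only in the range where it is calibrated. Testing a dense graphical model requires large conditioning sets, and dummy coding turns a few categorical variables into many regressors. For this setting, Ankan and Textor (2023) proposed fitting a multinomial or proportional odds regression to each tested variable and checking whether the residuals are correlated. Their Propositions 1–3 give chi-square limits when the models stay fixed as the sample grows.

A guarantee that reaches the intended high-dimensional setting should

1. apply to the test as it is run, without sample splitting, sparsity or bias correction;
2. restrict the design only through quantities that can be computed from it;
3. not depend on how finely an ordinal variable is recorded; and
4. say where calibration ends.

This paper gives such a guarantee. Let $h_1,\dots,h_n$ be the least squares leverages of the design. Our main result, Proposition 2, shows that all three chi-square limits hold when
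$$\sum_i h_i^2=o(\sqrt n)\qquad\text{and}\qquad \max_i h_i=o(1/\log^2 n),$$
with no restriction on the number of ordinal levels. If the leverages are of order $m/n$, this means $m=o(n^{3/4})$. The two regressions then need a root mean squared error of only $o(n^{-1/8})$, in place of the customary $o(n^{-1/4})$. Propositions 3 and 5 show that the exponent cannot be raised.

## 2 Background & related work

We condition on the observed conditioning variables and encode them in an $n\times m$ matrix $Z$ of rank $m$. Its column space $\mathcal L$ contains the constant vectors. Let $H$ be the orthogonal projection onto $\mathcal L$, and put
$$h_i=H_{ii},\qquad h=\max_i h_i,\qquad \ell_n=\sum_i h_i^2 .$$
Then $m^2/n\le\ell_n\le m\le nh$. A sequence of designs is *balanced* if $h=O(m/n)$. The pairs $(X_i,Y_i)$ are independent across $i$, and under CI $X_i$ is also independent of $Y_i$. Designs and parameters may change with $n$, so our limits hold uniformly under the stated assumptions. We write $|\cdot|$ for the Euclidean norm and $\sigma$ for the logistic function.

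Earlier work falls into three groups.

First, *product conditions* cover general learners. The generalized covariance measure (GCM) of Shah and Peters (2020) is calibrated if the product of the two mean squared errors is $o(1/n)$. For unpenalized fits this requires $m=o(\sqrt n)$, which is the best guarantee we know for the test studied here. Kook et al. (2025) use similar conditions for score residuals. The permutation tests of Ai and Niu (2026) use either such conditions or a fixed dimension. The idea that independent fits contribute a product of biases, rather than of errors, appears in the double cross-fitting of Newey and Robins (2018).

Second, *growing-dimension theory* covers other statistics. Plug-in inference generally breaks down at $m\asymp\sqrt n$ (Portnoy 1988), and the jackknife reaches $n^{2/3}$ up to logarithms (Lin et al. 2024). Proportional dimensions can be handled for linear models (Cattaneo, Jansson and Newey 2018) or Gaussian designs (Sur and Candès 2019). In panel models, a condition equivalent to $m=o(n^{3/4})$ arises after explicit bias correction (Hahn and Newey 2004). Higher-order corrections are also available (Bonhomme, Jochmans and Weidner 2024).

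Third, there is work on *ordinal models with many levels*. Liu et al. (2018) extend the residual correlation of Li and Shepherd (2010) to continuous outcomes. The supporting likelihood theory that we know fixes the number of regressors and censors at least one tail (Murphy, Rossini and van der Vaart 1997; Li et al. 2023). We need neither restriction.

## 3 Test development

### Residual

Fix $B>1$. We use the two models of Ankan and Textor.

**Categorical model.** The variable has a fixed number $k$ of categories, with probabilities $p_{i1},\dots,p_{ik}$. For each $a<k$, the log odds $\eta_{ia}=\log(p_{ia}/p_{ik})$ form a vector in $\mathcal L$, and $|\eta_{ia}|\le B$. The oracle residual is
$$R_i=\big(\mathbb I(X_i=a)-p_{ia}\big)_{a<k}.$$

**Ordinal model.** Here $P(X_i\le x)=\sigma(\alpha(x)-\beta_i)$, with $\beta\in\mathcal L$ and $|\beta_i|\le B$. The baseline $\sigma\circ\alpha$ is any distribution function on $\mathbb R$ with no atom heavier than $1-1/B$. The oracle residual is that of Li and Shepherd (2012),
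$$R_i=\sigma(\alpha(X_i-)-\beta_i)+\sigma(\alpha(X_i)-\beta_i)-1 .$$

The fitted residual $\hat R_i$ substitutes the unpenalized maximum likelihood estimate (MLE), and is set to zero if no MLE exists. The ordinal fit uses the distinct observed values as its levels. We stack the residuals into vectors $R$ and $\hat R$, and mark the corresponding objects for $Y$ with a prime.

Constants $c,C>0$ depend only on $B$ and the numbers of unordered categories. "W.h.p." means with probability tending to one.

**Proposition 1.** *Let $X$ follow either model, and let $h\log^2n\to0$. Then the MLE exists w.h.p., and $\hat R=R+\Lambda+\rho$, where $\Lambda$ and $\rho$ are functions of $X_1,\dots,X_n$ with*
$$\mathbb E(v^T\Lambda)^2\le C|v|^2\ \text{ for every fixed }v,\qquad \mathbb E|\Lambda|^2\le Cm,\qquad |\rho|^2=O_P(1+\ell_n).$$

*Proof.* We compare the likelihood at the MLE with its value at an explicit approximate maximizer. The argument is in Appendices A.1 and A.2. ∎

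Thus the main part $\Lambda$ of the fitting error is nearly orthogonal to any vector that is independent of it. Only the smaller part $\rho$ can align with the error of the other regression.

### Test statistic

Let $\hat\Sigma$ be the sample covariance matrix of the vectors $\hat R_i\otimes\hat R_i'$, and define
$$U=n^{-1/2}\sum_i\hat R_i\otimes\hat R'_i,\qquad Q=U^T\hat\Sigma^{-1}U .$$
The dimension $d$ of $U$ is $1$ for two ordinal variables, $k-1$ for a categorical and an ordinal variable, and $(k-1)(r-1)$ for two categorical variables with $k$ and $r$ categories. In these cases $Q$ is the statistic $Q_1$, $Q_2$ or $Q_3$ of Ankan and Textor. Let $U^\circ$ and $Q^\circ$ be computed from the oracle residuals, and put $\Sigma_n=\operatorname{cov}(U^\circ)$.

**Proposition 2 (main result).** *Let each of $X$ and $Y$ follow one of the two models, let CI hold, and let $h\log^2n\to0$. Then*
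$$U-U^\circ=O_P\Big(\sqrt{m/n}+\ell_n/\sqrt n\Big).$$
*If also $\ell_n=o(\sqrt n)$, then $Q-Q^\circ\to0$ in probability and $Q\to\chi^2(d)$ in distribution. In balanced designs, both conditions hold whenever $m=o(n^{3/4})$.*

*Proof.* Under CI the two fits are independent, so Proposition 1 controls every cross term. Appendix A.3 gives the calculation. ∎

We next identify the term of order $\ell_n/\sqrt n$ for categorical variables, which include binary ordinal ones. Let $F$ map the $k-1$ log odds to the first $k-1$ probabilities. Let $V$ be block diagonal with blocks $\operatorname{cov}(R_i)$, let $\tilde Z=Z\otimes I_{k-1}$, and put
$$G=\tilde Z(\tilde Z^TV\tilde Z)^{-1}\tilde Z^T. \tag{1}$$
Writing $G_{il}$ for the blocks of $G$, define
$$\mu_i=\tfrac12\sum_{a,e<k}(G_{ii})_{ae}\,\partial_a\partial_eF(\eta_i),\qquad b=(I-VG)\mu,\qquad \nu_n=n^{-1/2}\sum_i b_i\otimes b_i' .$$
The vector $b$ is the classical leading bias of the fitted probabilities (compare Cordeiro and McCullagh 1991).

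**Proposition 3.** *Let $X$ and $Y$ follow the categorical model, let CI hold, and let $h\log^2n\to0$. Suppose that all entries of $G\mu$ and $G'\mu'$ tend to zero uniformly. Then*
$$U=U^\circ+\nu_n+o_P(1+\ell_n/\sqrt n).$$
*If $\ell_n=O(\sqrt n)$, the Kolmogorov distance between the law of $Q$ and the $\chi^2(d)$ law with noncentrality $\nu_n^T\Sigma_n^{-1}\nu_n$ tends to zero. In that case the test is asymptotically calibrated if and only if $\nu_n\to0$.*

*Proof.* Appendix A.4 carries the likelihood comparison one order further. ∎

### Conditional probability model

Ankan and Textor also use random forests, which their proofs do not cover. Proposition 1 lets us pair one likelihood fit with any learner.

**Proposition 4.** *Let $X$ follow either model, let CI hold, and let $h\log^2n\to0$. Let $Y$ have arbitrary conditional laws whose oracle residuals have covariance eigenvalues bounded away from zero. Estimate these laws by any method that uses only the $Y_i$, the conditioning variables and independent randomness. Put $e_n^2=|\hat R'-R'|^2/n$. If $(1+\ell_n)e_n^2\to0$ in probability, then $Q-Q^\circ\to0$ in probability and $Q\to\chi^2(d)$ in distribution.*

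*Proof.* This is proved together with Proposition 2 in Appendix A.3. ∎

The GCM condition is $m\,e_n^2\to0$. In balanced designs ours is $(1+m^2/n)e_n^2\to0$. For $m=O(\sqrt n)$, consistency of the learner is therefore enough, with no rate.

### Relationship to the partial copula approach

For a continuous variable, $(1+R_i)/2$ is the conditional probability transform used by Petersen and Hansen (2021). Ankan and Textor noticed this link and suggested that a single test for mixed data should exist. Under the two models above, Proposition 2 shows that their own statistic is such a test. A continuous variable can be fitted as an ordinal one with $n$ levels, with no binning or trimming.

## 4 Analysis of the threshold

### Calibration

Random designs are often balanced. Suppose the rows $z_i$ are i.i.d. with $z_i^T(\mathbb Ez_iz_i^T)^{-1}z_i\le Am$. The matrix Chernoff bound (Tropp 2012) gives $Z^TZ\succeq\frac n2\mathbb Ez_iz_i^T$, and hence $h\le2Am/n$, except with probability $me^{-n/(8Am)}$. Proposition 2 thus covers main-effects models with $o(n^{3/4})$ independent conditioning variables whose level probabilities are bounded below.

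To show failure beyond this range, we add irrelevant conditioning variables, as Ankan and Textor do in their simulations. Let $n$ be a power of two, and let $Z_1,Z_2\in\{\pm1\}$ divide the sample into four equal cells. Choose $m-3$ nonconstant columns of the Sylvester–Hadamard matrix of order $n/4$ and repeat them in every cell. With $Z_1$, $Z_2$ and the intercept, this gives $m$ orthogonal $\pm1$ columns, so $h_i=m/n$.

Let $X$ and $Y$ be binary and conditionally independent, following fixed logistic models in $Z_1,Z_2$. Write $p_j,p'_j$ for their success probabilities in cell $j$, and $s_j$ for the value of $Z_1Z_2$ there.

**Proposition 5.** *Suppose that $\sum_js_jp_j\ne0$, $\sum_js_jp_j'\ne0$ and $m=o(n/\log^2n)$. Then the test is asymptotically calibrated if and only if $m=o(n^{3/4})$. If $m/n^{3/4}\to\infty$, its Type I error tends to one.*

*Proof.* Appendix A.5 shows that $|\nu_n|\asymp m^2/n^{3/2}$ as $m\to\infty$. ∎

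For example, $p=p'=(\frac12,\frac23,\frac23,\frac45)$ is additive on the logit scale and has contrast $-\frac1{30}$. The statistics $Q_1,Q_2,Q_3$ coincide for binary data, so the exponent is sharp for all three. The contrast vanishes when only $Z_1$ is relevant, as in the original calibration experiment.

### Discrimination

Convergence to zero in probability is preserved under contiguous alternatives. Under the conditions of Proposition 2 or 4, $Q-Q^\circ$ therefore also vanishes under every such alternative. Estimating the conditional probabilities costs no local power.

## 5 Conclusion

The chi-square limits of Ankan and Textor extend to $o(n^{3/4})$ regressors and to ordinal variables with arbitrarily many levels. The governing quantity $\sum_ih_i^2/\sqrt n$ can be computed before any model is fitted.

Our results are asymptotic. They assume correctly specified likelihood models, bounded linear predictors and a fixed number of unordered categories. The sharpness statement concerns this statistic and does not restrict bias-corrected tests. We also do not improve on the product condition when both regressions are random forests.

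## Appendix A. Proofs of propositions

We first collect the moment bounds used throughout.

**Lemma 1.** *Let $e$ stack independent centered vectors $e_1,\dots,e_n$ of bounded dimension and bounded norm. For fixed $v$ and $A$, and $q\ge2$,*
$$\|v^Te\|_{L^q}\le C\sqrt q\,|v|,\qquad \|e^TAe-\mathbb E e^TAe\|_{L^q}\le Cq\|A\|_F .$$

*Proof.* Martingale differences satisfy $\|\sum d_j\|_{L^q}^2\le(q-1)\sum\|d_j\|_{L^q}^2$ (Rio 2009). This gives the first bound. For the second, take $A$ symmetric and
$$d_j=2e_j^T\sum_{l<j}A_{jl}e_l+e_j^TA_{jj}e_j-\mathbb Ee_j^TA_{jj}e_j .$$
The first bound gives $\|d_j\|_{L^q}^2\le Cq\sum_l\|A_{jl}\|_F^2$. Apply the martingale inequality again. ∎

We bound maxima of $O(n)$ such variables by taking $q=\log n$.

Define $G$ by (1) for any block diagonal $V$ with $cI\preceq V\preceq CI$, taking $\tilde Z=Z$ in the ordinal case. Then $G$, $G^2$ and $G^4$ are all $\preceq C(H\otimes I)$. Hence
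$$\tilde Z^T(I-VG)=0,\qquad \|G_{ii}\|_F+\sum_l\|G_{il}\|_F^2+\sum_l\|(G^2)_{il}\|_F^2\le Ch_i . \tag{2}$$
For $\delta=GR$, Lemma 1 gives
$$\max_i|\delta_i|=o_P(1),\quad \mathbb E|\delta|^2\le Cm,\quad \mathbb E\sum_i|\delta_i|^4\le C\ell_n,\quad \mathbb E(v^T\delta)^2\le C|v|^2. \tag{3}$$

### A.1 Proof for proposition 1: categorical variables

Represent probability vectors by their first $k-1$ coordinates, and let $x$ stack the observed indicators. The blocks of $V$ are $\operatorname{cov}(R_i)=\nabla F(\eta_i)$.

Suppose $\tilde p_1,\dots,\tilde p_n$ are strictly positive probability vectors with $\tilde Z^T\tilde p=\tilde Z^Tx$. The log-likelihood depends on $x$ only through $\tilde Z^Tx$. At any point $\tilde\eta$ of the model it therefore equals a constant minus $\sum_i\mathrm{KL}(\tilde p_i\,\|\,F(\tilde\eta_i))$. This sum is coercive, so the MLE exists, as in Haberman (1974), and minimizes it. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give, for every model point $\tilde\eta$ with entries bounded by $B+1$,
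$$|\hat p-\tilde p|^2\le2\sum_i\mathrm{KL}(\tilde p_i\,\|\,\hat p_i)\le2\sum_i\mathrm{KL}(\tilde p_i\,\|\,F(\tilde\eta_i))\le C|\tilde p-F(\tilde\eta)|^2. \tag{4}$$

Take $\tilde p=p+V\delta$ and $\tilde\eta=\eta+\delta$. By (2) and (3), these meet the requirements w.h.p. Taylor's theorem gives $|\hat p-\tilde p|^2\le C\sum_i|\delta_i|^4=O_P(\ell_n)$. The proposition follows with $\Lambda=-V\delta$. ∎

### A.2 Proof for proposition 1: ordinal variables

Observations in the tails contribute almost no curvature to the likelihood. The next lemma shows that the remaining observations suffice.

Let $\varphi(t)=t^2$ for $|t|\le1$ and $\varphi(t)=2|t|-1$ otherwise. This function is convex, and $\lambda\varphi(t)\le\varphi(\lambda t)\le\lambda^2\varphi(t)$ for $\lambda\ge1$. It also satisfies
$$\varphi(s+t)\le2\varphi(s)+2\varphi(t),\qquad |st|\le\lambda\varphi(t)+s^2/\lambda\quad\text{if }|s|\le\lambda. \tag{5}$$

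**Lemma 2.** *Let $h\log^2n\to0$, and let $S$ contain each index independently with probability at least $c$. Then w.h.p.*
$$\sum_i\varphi(u_i)\le C\sum_{i\in S}\varphi(u_i)\quad\text{for all }u\in\mathcal L.$$

The proof combines Maurey's random rounding, a perceptron-type covering argument (compare Zhang 2002), and level sets as in Bourgain, Lindenstrauss and Milman (1989). Musco et al. (2022) give related embeddings with nonuniform sampling.

*Proof.* Fix $u\in\mathcal L$ with $t=\sum_i\varphi(u_i)>0$, and fix $\epsilon>0$. Let $y\in\mathbb Z^n$ minimize
$$\Phi(y)=\|y\|_1+\frac h{\epsilon^2}\Big|u-\frac\epsilon hHy\Big|^2 .$$
The vector $v=u-(\epsilon/h)Hy$ lies in $\mathcal L$. If $|v_i|>\epsilon$, adding $\operatorname{sign}(v_i)$ to $y_i$ would lower $|v|^2$ by more than $\epsilon^2/h$, and so would lower $\Phi$. Hence $\|v\|_\infty\le\epsilon$. The set $A_y=\{i:|(Hy)_i|\ge2h\}$ therefore satisfies
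$$\{i:|u_i|\ge3\epsilon\}\subseteq A_y\subseteq\{i:|u_i|\ge\epsilon\}.$$

To bound $\|y\|_1$, split $u=u^{(1)}+u^{(2)}$ into its entries of modulus at most one and the rest. Then $|u^{(1)}|^2\le t$ and $\|u^{(2)}\|_1\le t$. Round the entries of $hu^{(2)}/\epsilon$ to adjacent integers, independently and without bias, to obtain $\tilde y$. We have $\operatorname{var}\tilde y_i\le\mathbb E|\tilde y_i|=h|u_i^{(2)}|/\epsilon$. Therefore
$$\|y\|_1\le\mathbb E\Phi(\tilde y)\le\frac{ht}\epsilon+\frac h{\epsilon^2}(t+\epsilon t)\le\frac{6ht}{\varphi(\epsilon)} .$$

At most $(2n)^N$ integer vectors have $\ell^1$ norm $N$. For a fixed set $A$, Chernoff's bound gives $P(|A\cap S|<c|A|/2)\le e^{-c|A|/8}$. By a union bound, w.h.p. every $y\in\mathbb Z^n$ satisfies $|A_y|\le C|A_y\cap S|+C\|y\|_1\log n$. On this event, for all $u$ and $\epsilon$,
$$\varphi(\epsilon)\,\#\{i:|u_i|\ge3\epsilon\}\le C\varphi(\epsilon)\,\#\{i\in S:|u_i|\ge\epsilon\}+Cht\log n .$$

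Sum this over the $O(\log n)$ powers of two $\epsilon$ with $t/(72n)\le\varphi(\epsilon)\le t$. Each index with $\varphi(u_i)\ge t/(2n)$ contributes at least $\varphi(u_i)/36$ on the left, and these indices carry at least half of $t$. On the right, the sum for each index is dominated by a geometric series. Thus
$$t/72\le C\sum_{i\in S}\varphi(u_i)+Cht\log^2n.$$
The last term is absorbed for large $n$. ∎

We now prove the proposition in six steps.

**Step 1: latent variables.** Write $X_i=\inf\{x:\alpha(x)\ge T_i\}$, where the $T_i-\beta_i$ are independent standard logistic variables. Put $t_i^-=\alpha(X_i-)$ and $t_i^+=\alpha(X_i)$, so that $t_i^-\le T_i\le t_i^+$. The logistic density $\dot\sigma$ satisfies $\dot\sigma(t-s)\le e^{|s|}\dot\sigma(t)$, and it dominates its first two derivatives in modulus.

Let $S=\{i:|T_i|\le1\}$, to which Lemma 2 applies. Choose $C_0\ge1$ with $\sigma(C_0)-\sigma(-C_0)>1-1/B$. For $i\in S$, at least one of $t_i^\pm$ lies in $[-C_0,C_0]$, since otherwise the baseline would have an atom heavier than $1-1/B$. Consequently
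$$w_i=\dot\sigma(t_i^--\beta_i)+\dot\sigma(t_i^+-\beta_i)$$
satisfies $c\le\mathbb Ew_i\le\frac12$. Take $V=\operatorname{diag}(\mathbb Ew_i)$, $\delta=GR$ and $\bar\beta=\beta+\delta$. We work on the event $\max_i|\delta_i|\le1$.

**Step 2: reference thresholds.** Label the distinct observed values $1,\dots,K$ in increasing order. Let $x_i$ be the label of $X_i$, let $n_a$ be the count of label $a$, and let $N_a=n_1+\dots+n_a$. For thresholds $-\infty=\alpha_0<\alpha_1<\dots<\alpha_K=\infty$ and predictors $\tilde\beta\in\mathcal L$, the log-likelihood is
$$L(\alpha,\tilde\beta)=\sum_i\big[\log\sigma(\alpha_{x_i}-\tilde\beta_i)+\log\sigma(\tilde\beta_i-\alpha_{x_i-1})\big]+\sum_{a=2}^{K-1}n_a\log\big(1-e^{\alpha_{a-1}-\alpha_a}\big). \tag{6}$$
Every term is concave.

Define $\bar\alpha_a$ by $\sum_j\sigma(\bar\alpha_a-\beta_j)=N_a$, and write $\sigma_{ja}=\sigma(\bar\alpha_a-\beta_j)$ and $\bar p_j(a)=\sigma_{ja}-\sigma_{j,a-1}$. We will show that $(\bar\alpha,\bar\beta)$ nearly maximizes $L$.

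For a quadrant $A=(-\infty,s]\times(-\infty,t]$, let $1_A\in\mathbb R^n$ have entries $\mathbb I((\beta_j,T_j)\in A)$. Symmetrization and the $C\sqrt n$ bound for Rademacher sums over a class of bounded VC dimension (Vershynin 2018, Chapter 8) give
$$\Omega_0:=\sup_A\Big|\sum_j(1_A-\mathbb E1_A)_j\Big|=O_P(\sqrt n).$$
Now $N_{x_i}=\#\{j:T_j\le t_i^+\}$, and $N_{x_i-1}$ lies between $\#\{j:T_j<t_i^-\}$ and $\#\{j:T_j\le t_i^-\}$. The density comparison in Step 1 thus gives, for all $i$ and $|s|\le B+1$,
$$|\sigma(\bar\alpha_{x_i}-s)-\sigma(t_i^+-s)|+|\sigma(\bar\alpha_{x_i-1}-s)-\sigma(t_i^--s)|\le C\Omega_0/n. \tag{7}$$

Call an index $a$ *central* if $|\bar\alpha_a|\le C_0+1$. By (7), w.h.p. each $i\in S$ has a central index $a(i)\in\{x_i-1,x_i\}$. Fix one central index $a^*$.

**Step 3: a uniform bound.** Define
$$\Omega=\sup_{I,\kappa}\Big|\sum_j\big[\kappa(\bar\beta_j)\mathbb I(x_j\in I)-\kappa(\beta_j)\bar p_j(I)\big]\Big|.$$
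Here $I$ ranges over intervals of labels, and $\kappa$ over functions on $[-B-1,B+1]$ that are bounded by one together with their first two derivatives. We claim that
$$\Omega=O_P(\sqrt n+m). \tag{8}$$

Expand $\kappa(\bar\beta_j)=\kappa(\beta_j)+\dot\kappa(\beta_j)\delta_j+O(\delta_j^2)$. Both $\kappa$ and $\dot\kappa$ are integrals of half-line indicators against signed measures of bounded mass. With (7), this gives
$$\Omega\le C\Big(\Omega_0+|\delta|^2+\sup_A|1_A^T\delta|\Big).$$
Since $\delta\in\mathcal L$,
$$|1_A^T\delta|\le|H(1_A-\mathbb E1_A)|\,|\delta|+|(\mathbb E1_A)^T\delta|.$$

For the first term, symmetrize with a standard Gaussian vector $g$. Given the data, there are at most $(n+1)^2$ vectors $1_A$. For each, $|H\operatorname{diag}(1_A)g|$ is a 1-Lipschitz function of $g$ with mean at most $\sqrt m$. Gaussian concentration gives
$$\mathbb E\sup_A|H(1_A-\mathbb E1_A)|\le C(\sqrt m+\sqrt{\log n}).$$

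For the second term, the entries of $\mathbb E1_A$ lie in $[0,1]$ and are nonincreasing in $\beta_j$. So $\mathbb E1_A$ is a convex combination of the nested vectors $\iota_s=(\mathbb I(\beta_j\le s))_j$. The process $\iota_s^TGR$ has sub-Gaussian increments of scale $C|\iota_s-\iota_t|$. Its index set is covered by $C\epsilon^{-2}$ balls of radius $\epsilon\sqrt n$ for $\epsilon\le1$. Dudley's entropy integral bounds its expected supremum by $C\sqrt n$. Since $|\delta|^2=O_P(m)$, (8) follows.

**Step 4: the gradient in the thresholds.** Let $D_a=\partial L/\partial\alpha_a$ at $(\bar\alpha,\bar\beta)$. Put $f_1=f_K=0$, and otherwise
$$f_a=\frac{n_a}{e^{\bar\alpha_a-\bar\alpha_{a-1}}-1}=\sum_j\sigma_{j,a-1}(1-\sigma_{ja})\ge cn\,\sigma(\bar\alpha_{a-1})\sigma(-\bar\alpha_a). \tag{9}$$
The second equality uses $n_a=\sum_j\bar p_j(a)$ and the identity $\sigma(t)-\sigma(s)=\sigma(s)(1-\sigma(t))(e^{t-s}-1)$. Differentiating (6) gives
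$$D_a=\sum_{x_i=a}\big(1-\sigma(\bar\alpha_a-\bar\beta_i)\big)-\sum_{x_i=a+1}\sigma(\bar\alpha_a-\bar\beta_i)+f_a-f_{a+1}.$$

Fix $2\le a\le K-1$ and let
$$\psi(x,s)=\sigma(\bar\alpha_x-s)\mathbb I(x<a)+\sigma(\bar\alpha_{x-1}-s)\mathbb I(x\le a).$$
Telescoping gives $\sum_x\bar p_j(x)\psi(x,\beta_j)=\sigma_{j,a-1}\sigma_{ja}$. Hence, by (9),
$$D_1+\dots+D_{a-1}=N_{a-1}-f_a-\sum_j\psi(x_j,\bar\beta_j)=\sum_j\Big[\sum_x\bar p_j(x)\psi(x,\beta_j)-\psi(x_j,\bar\beta_j)\Big].$$
Moreover,
$$\psi(x,s)=\int_{-\infty}^{\bar\alpha_{a-1}}\dot\sigma(t-s)\big[\mathbb I(t<\bar\alpha_x,\ x<a)+\mathbb I(t<\bar\alpha_{x-1},\ x\le a)\big]\,dt .$$
For fixed $t$, each indicator restricts $x$ to an interval, and $s\mapsto\dot\sigma(t-s)/(C\dot\sigma(t))$ is an allowed $\kappa$ in Step 3. This proves the first bound below. The second follows by reversing the order of the levels:
$$|D_1+\dots+D_{a-1}|\le C\Omega\,\sigma(\bar\alpha_{a-1}),\qquad|D_a+\dots+D_{K-1}|\le C\Omega\,\sigma(-\bar\alpha_a).$$
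By (9), the first is at most $C\Omega f_a/n$ when $a\le a^*$, and the second is at most $C\Omega f_a/n$ when $a>a^*$.

Consider a perturbation $\gamma$ of the thresholds with $\gamma_{a^*}=0$, and put $\theta_a=f_a(\gamma_a-\gamma_{a-1})/n_a$ for $2\le a\le K-1$. Summation by parts on each side of $a^*$ gives
$$\Big|\sum_a\gamma_aD_a\Big|\le\frac{C\Omega}n\sum_an_a|\theta_a|. \tag{10}$$

**Step 5: the gradient in the predictors.** This gradient is the vector $\bar R$ with
$$\bar R_i=\sigma(\bar\alpha_{x_i-1}-\bar\beta_i)+\sigma(\bar\alpha_{x_i}-\bar\beta_i)-1=R_i-w_i\delta_i+O(\delta_i^2+\Omega_0/n),$$
where we used (7). Put $\xi_i=(w_i-\mathbb Ew_i)\sum_{l\ne i}G_{il}R_l$ and $\Lambda=-V\delta-\xi$. Then
$$\bar R=R+\Lambda+\zeta,\qquad|\zeta_i|\le C(h_i+\delta_i^2+\Omega_0/n). \tag{11}$$
By (3), $\|\zeta\|_\infty=o_P(1)$ and $|\zeta|^2=O_P(1+\ell_n)$.

For fixed $v$, the sum $v^T\xi$ is a centered quadratic form in the independent pairs $(w_i-\mathbb Ew_i,R_i)$. By (2), its squared Frobenius norm is at most $C\sum_iv_i^2h_i$. Lemma 1 and (3) now give the two bounds claimed for $\Lambda$. Taking $v$ to be the rows of $H$ gives $\|H\xi\|_\infty=O_P(h\log n)$ and $\mathbb E|H\xi|^2\le C\ell_n$.

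Since $R-V\delta\perp\mathcal L$, the vector $\omega=\zeta-H\xi$ satisfies
$$\bar R^Tu=\omega^Tu\ \text{ for }u\in\mathcal L,\qquad\|\omega\|_\infty=o_P(1),\qquad|\omega|^2=O_P(1+\ell_n). \tag{12}$$

**Step 6: concavity.** A common shift of thresholds and predictors changes nothing. So every parameter can be written as $(\bar\alpha+\gamma,\bar\beta+u)$ with $\gamma_{a^*}=0$ and $u\in\mathcal L$. Let $\mathcal B$ be the total amount by which the terms of (6) fall below their tangents at $(\bar\alpha,\bar\beta)$. Then
$$L(\bar\alpha+\gamma,\bar\beta+u)-L(\bar\alpha,\bar\beta)=\sum_a\gamma_aD_a+\omega^Tu-\mathcal B. \tag{13}$$
We bound $\mathcal B$ from below using three facts.

- The function $1-e^{-t}$ is concave, so the $a$-th term in the last sum of (6) increases by at most $n_a\log(1+\theta_a)$. It contributes at least $n_a(\theta_a-\log(1+\theta_a))\ge cn_a\varphi(\theta_a)$ to $\mathcal B$.
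- The function $\log\sigma$ is concave, and strongly concave on bounded sets. So each $i\in S$ contributes at least $c\varphi(u_i-\gamma_{a(i)})$.
- If $a-1$ and $a$ are central, then $f_a\ge cn$ by (9). Every central index $e$ thus has $|\gamma_e|\le C\sum_a(n_a/n)|\theta_a|$. Jensen's inequality gives $n\varphi(\gamma_e)\le C\sum_an_a\varphi(\theta_a)$.

Combining these facts with (5) and Lemma 2, w.h.p. for all $(\gamma,u)$,
$$\mathcal B\ge c\sum_an_a\varphi(\theta_a)+c\sum_i\varphi(u_i). \tag{14}$$

Both $\Omega/n$ and $\|\omega\|_\infty$ are $o_P(1)$. Apply the second inequality of (5), with a small constant $\lambda$, to (10) and to $\omega^Tu$. It shows that w.h.p. (13) is at most
$$C(\Omega^2/n+|\omega|^2)-\mathcal B/2.$$
By (14), the set where (13) is nonnegative is bounded. It is closed because $L\to-\infty$ when two thresholds meet. So the MLE exists, and at the MLE
$$\mathcal B\le C(\Omega^2/n+|\omega|^2)=O_P(1+\ell_n),$$
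by (8), (12) and $m^2/n\le\ell_n$.

Finally, the amount by which $\log\sigma(t)$ falls below its tangent at $s$ is a Bernoulli Kullback–Leibler divergence. By Pinsker's inequality it is at least $2(\sigma(t)-\sigma(s))^2$. Hence $|\hat R-\bar R|^2\le C\mathcal B$. The proposition follows from (11) with $\rho=\hat R-\bar R+\zeta$. ∎

### A.3 Proof for propositions 2 and 4

The oracle residuals are bounded and centered, and their covariances are bounded below. For the categorical model this follows from $|\eta_{ia}|\le B$. For the ordinal model, $R_i$ is the conditional mean given $X_i$ of the uniform variable $2\sigma(T_i-\beta_i)-1$. So
$$\operatorname{var}R_i=\tfrac13\Big(1-\sum_xP(X_i=x)^3\Big)\ge c.$$
Under CI, the vectors $R_i\otimes R_i'$ are therefore independent, bounded and centered, and the eigenvalues of $\Sigma_n$ are bounded below. Lindeberg's theorem and the law of large numbers give $\Sigma_n^{-1/2}U^\circ\to N(0,I_d)$ and $Q^\circ\to\chi^2(d)$.

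Put $\Delta=\hat R-R$ and $\Delta'=\hat R'-R'$. Proposition 1 gives $|\Delta|^2=O_P(m)=o_P(n)$, and $|\Delta'|^2=o_P(n)$ in both propositions. As all residuals are bounded,
$$\hat\Sigma-\Sigma_n=O\big((|\Delta|+|\Delta'|)/\sqrt n\big)+o_P(1)=o_P(1). \tag{15}$$

Fix one coordinate of each residual, so that all vectors lie in $\mathbb R^n$. If $v$ is independent of the $X$ sample, Chebyshev's inequality conditional on $v$ shows that $v^TR$ and $v^T\Lambda$ are $O_P(|v|)$. The same holds with the samples exchanged. The corresponding coordinate of $\sqrt n(U-U^\circ)$ is thus
$$R^T\Delta'+\Delta^TR'+\Lambda^T\Delta'+\rho^T\Delta'=\rho^T\Delta'+O_P(|\Delta|+|\Delta'|). \tag{16}$$

For Proposition 2, $|\Delta'|^2=O_P(m)$ and $\rho^T\Delta'=\rho^T\Lambda'+\rho^T\rho'=O_P(1+\ell_n)$, which gives the stated rate. For Proposition 4, $|\rho^T\Delta'|\le|\rho|\sqrt n\,e_n=o_P(\sqrt n)$. Together with (15), this proves both results. ∎

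### A.4 Proof for proposition 3

In the notation of A.1, let $\omega_i=\frac12\nabla^2F(\eta_i)[\delta_i,\delta_i]$. Since $\operatorname{cov}(\delta)=GVG=G$, we have $\mathbb E\omega=\mu$.

For fixed $v$, we can write $v^T\omega=R^TGAGR$, where $A$ is symmetric and block diagonal with $\|A_{ii}\|_F\le C|v_i|$. By (2),
$$\|GAG\|_F^2=\operatorname{tr}(AG^2AG^2)\le C\sum_{i,l}|v_i||v_l|\,\|(G^2)_{il}\|_F^2\le Ch|v|^2 .$$
Lemma 1 gives $\operatorname{cov}(\omega)\preceq ChI$ and $\|G(\omega-\mu)\|_\infty=O_P(h\log n)$. By the assumption on $G\mu$, the vector $u=-G\omega$ has $\|u\|_\infty=o_P(1)$. By (3), $|u|^2=O_P(\ell_n)$.

Apply (4) with
$$\tilde p=p+V\delta+(I-VG)\omega=p+V(\delta+u)+\omega,\qquad\tilde\eta=\eta+\delta+u.$$
These meet the requirements w.h.p., by (2) and the uniform bounds above. Taylor's theorem gives
$$|\tilde p_i-F(\tilde\eta_i)|\le C(|\delta_i|^3+|\delta_i||u_i|+|u_i|^2),$$
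so $|\hat p-\tilde p|^2=o_P(\ell_n)$. The decomposition of Proposition 1 therefore also holds with
$$\Lambda=-V\delta-(I-VG)(\omega-\mu),\qquad|\rho+b|^2=o_P(\ell_n),\qquad|b|^2\le C\ell_n .$$
In (16) we now have $\rho^T\Delta'=b^Tb'+o_P(\ell_n)+O_P(\sqrt{\ell_n})$. This proves the expansion of $U$.

If $\ell_n=O(\sqrt n)$, then $\nu_n$ is bounded. The noncentral limit follows from (15) and the oracle central limit theorem, along subsequences on which $\nu_n$ and $\Sigma_n$ converge. The upper tail of a noncentral chi-square law is strictly increasing in its noncentrality, which gives the equivalence. ∎

### A.5 Proof for proposition 5

Sufficiency follows from Proposition 2. For necessity, pass to a subsequence on which $m/n^{3/4}$ has a limit in $(0,\infty]$.

Put $v_j=p_j(1-p_j)$ and $\bar v=\frac14\sum_jv_j$. In the inner product given by $V$, the Hadamard columns are orthogonal to each other and to every vector that is constant on cells. Each has squared norm $n\bar v$. Hence $G_{ii}=m/(n\bar v)+O(1/n)$, and $G_{ii}$ is constant on cells. So is $\mu$, with value $\mu_j=\frac12v_j(1-2p_j)G_{ii}$ in cell $j$.

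It follows that $G\mu$ lies in the span of $1,Z_1,Z_2$ and has entries $O(m/n)$. Proposition 3 therefore applies.

The vector $b$ is constant on cells and orthogonal to $1,Z_1,Z_2$, so $b_j=\kappa s_j$ for a scalar $\kappa$. The vector $G\mu=V^{-1}(\mu-b)$ has no interaction, which means $\sum_js_j(\mu_j-b_j)/v_j=0$. Solving,
$$\kappa=-\frac mn\cdot\frac{\sum_js_jp_j}{\bar v\sum_jv_j^{-1}}+O(1/n).$$
The same holds for $Y$. Thus $|\nu_n|=\sqrt n\,|\kappa\kappa'|\asymp m^2/n^{3/2}=\ell_n/\sqrt n$.

If the limit of $m/n^{3/4}$ is finite, the noncentrality in Proposition 3 is bounded away from zero, so the Type I error stays above its nominal level. If the limit is infinite, the expansion of $U$ and (15) give $Q\to\infty$ in probability. ∎
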